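# The Cost of Context in Token-Level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Text sent to a remote language model can be sanitized by perturbing its token embeddings. The $d_\chi$-Stencil mechanism averages each embedding with its neighbors, and then adds independent Laplace noise scaled to a token's total contribution to all windows. We ask how much noise these overlapping averages actually require. We introduce Wishart-Stencil, a linear-time mechanism with pure $d_\chi$-privacy whose noise is scaled only to the weight of the central token. For positive definite windows of size $L$ in dimension $\ell$, its mean squared error at every position is within a factor $(\ell+L)/(\ell+1)$ of the least possible, whatever the length of the text. A second construction is optimal up to $1+O(1/\ell)$ on long texts for every fixed window. Finally, for every invertible mixing matrix we show that the optimal error is $(\alpha\ell^2+\beta\ell+o(\ell))/\epsilon^2$, with explicit $\alpha$ and $\beta$.

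## 1 Introduction

A user who does not trust a language model provider can randomize a prompt before sending it. The usual guarantee is $d_\chi$-privacy (Chatzikokolakis et al., 2013), under which texts with nearby embeddings have nearby output distributions.

Harel, Gilboa, and Pinter (2025) brought context into this process. Their $d_\chi$-Stencil mechanism replaces the embedding $x_i\in\mathbb R^\ell$ by a window average $\sum_j f_{ij}x_j$, adds Laplace noise, and outputs the nearest token. Its analysis charges token $j$ for its whole contribution $\sum_i f_{ij}$, which is $1$ in the interior of the text and at most $2$ near the ends.

If the neighbors were public, only the term $f_{ii}x_i$ would need protection, and the optimal mean squared error at position $i$ would be $f_{ii}^2\,\ell(\ell+1)/\epsilon^2$. In reality every token is private and appears in $L$ windows. **How much more noise does it take to protect the context as well?**

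We show that, in high dimension, it takes very little.

- For positive definite windows, which include the Gaussian windows of the $\sigma$-study of Harel et al. (2025), error $f_{ii}^2\,\ell(\ell+L)/\epsilon^2$ is attained at all positions at once (Theorem 1). At their parameters this is within 2.7% of optimal (Theorem 3).
- For arbitrary windows, including those of even size, the central weight is replaced by the $L^1$ norm of the window's Fourier transform (Theorems 2 and 3).
- The remaining relative cost, of order $1/\ell$, cannot be removed. We compute its exact coefficient for every invertible mixing matrix (Theorem 4).

All guarantees are pure, with no failure probability $\delta$. The noise is Gaussian with a hidden random covariance, chosen so that it is conditionally Laplace along every direction in which one token can move the output.

## 2 Preserving Privacy in Linear Filters

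Fernandes et al. (2019) and Feyisetan et al. (2020) add multivariate Laplace noise to each token separately. Koufogiannis et al. (2015) proved that this is the optimal additive noise for releasing the vectors themselves, and left other queries to future work. Pathegama et al. (2026) showed that correlated noise on the inputs can approach the optimal cost of releasing one sum. Neither result covers many overlapping sums.

Overlapping sums are usually handled by factoring the query matrix (Li et al., 2010). With Gaussian noise, the error is governed by a factorization norm (Edmonds et al., 2020; Nikolov and Tang, 2024), and banded factors give efficient algorithms (Choquette-Choo et al., 2023). For convolutions this norm is the Fourier $L^1$ norm (Fawaz et al., 2013; Le Ny and Pappas, 2014). Our leading constants $\alpha$ and $\kappa$ come from this literature. However, its mechanisms attain them only under relaxed notions of privacy.

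Under pure privacy, the geometric mechanisms of Hardt and Talwar (2010) and Bhaskara et al. (2012) are optimal up to polylogarithmic factors. Recent work on factorizations uses independent Laplace noise (Arkhipov and Kalinin, 2026; Bhowmik and Hasan, 2026). Remark 2 shows that every such factorization loses a constant factor in our setting. We know of no earlier result giving the optimal leading constant, or the next term, for mixed vectors under pure privacy.

Our constructions borrow three ideas from probability. The Laplace law is a Gaussian scale mixture (Andrews and Mallows, 1974). Wishart matrices with suitable zero patterns have independent Cholesky entries (Roverato, 2000). Positive definite matrices with fixed off-diagonal entries and a random diagonal can be analyzed through Schur complements, as Sabot, Tarrès, and Zeng (2017) do for reinforced random walks.

## 3 Correlation-based Privacy Preservation

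### 3.1 The $d_\chi$-Stencil Mechanism

A text is a matrix $x\in\mathbb R^{N\times\ell}$ with rows $x_j$, and $d_2(x,x')=\sum_j\|x_j-x'_j\|$. We call a mechanism $M$ *$\epsilon$-private* if
$$\Pr[M(x)\in\mathcal S]\le e^{\epsilon d_2(x,x')}\Pr[M(x')\in\mathcal S]$$
for all $x,x'\in\mathbb R^{N\times\ell}$ and all measurable $\mathcal S$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm.

A *stencil* is a sequence $w_k\ge0$ supported on $L$ consecutive integers, with $w_0>0$ and $\sum_kw_k=1$. For $1\le i,j\le N$, put
$$K_{ij}=w_{j-i},\qquad R_i=\sum_jK_{ij},\qquad f_{ij}=K_{ij}/R_i,\qquad F=(f_{ij}).$$
We have $w_0\le R_i\le 1$, and $R_i=1$ at all but at most $L-1$ positions. Let
$$\hat w(\theta)=\sum_kw_ke^{\mathrm ik\theta},\qquad \kappa=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat w(\theta)|\,d\theta .$$
Then $w_0\le\kappa\le1$, and $\kappa=w_0$ exactly when $\hat w\ge0$. In that case the stencil is *positive definite*. It is then symmetric, so we take $L=2b+1$.

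$d_\chi$-Stencil adds independent noise of density proportional to $e^{-\epsilon\|v\|}$ to each row of $Fx$, and then un-embeds. Harel et al. (2025) prove that it is $2\epsilon$-private. (They also state this for cosine distance, but that step needs the reverse of the inequality they establish, so we use only $d_2$.)

Un-embedding is post-processing, and we measure the error before it:
$$\operatorname{err}_i(M)=\sup_x\mathbb E\|M(x)_i-(Fx)_i\|^2,\qquad \operatorname{err}(M)=\sup_x\mathbb E\|M(x)-Fx\|^2 .$$
Let $\mathrm{OPT}_\ell(F)$ be the infimum of $\operatorname{err}(M)$ over all $\epsilon$-private $M$.

### 3.2 The Wishart-Stencil Mechanism

Let $w$ be positive definite. By the Fejér–Riesz theorem, there are real $c_0,\dots,c_b$ with $|\sum_kc_ke^{\mathrm ik\theta}|^2=\hat w(\theta)$. Algorithm 1 keeps the averaging and un-embedding steps and changes only the noise. It runs in time $O(NL\ell)$, apart from un-embedding.

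> **Algorithm 1: The Wishart-Stencil mechanism.** All draws are independent.
>
> 1. For $t=1-b,\dots,N+b$, draw $g_t\sim\mathcal N(0,I_\ell)$.
> 2. For $t=1,\dots,N+b$, draw $r_t>0$ with $r_t^2\sim\chi^2_{\ell+b+1}$, and scalars $\xi_{t,1},\dots,\xi_{t,b}\sim\mathcal N(0,1)$. Set $z_t=r_tg_t+\sum_{k=1}^b\xi_{t,k}\,g_{t-k}$.
> 3. For $i=1,\dots,N$, set $M(x)_i=(Fx)_i+\dfrac{\sqrt{w_0}}{\epsilon R_i}\displaystyle\sum_{k=0}^bc_kz_{i+k}$.
> 4. Output the token nearest to each $M(x)_i$.

### 3.3 Differential Privacy of Wishart-Stencil

We first define a family of noise distributions and prove Lemma 1, from which the privacy claims of Theorems 1 and 2 follow.

Let $\mathcal A$ be an affine space of symmetric $n\times n$ matrices that contains a positive definite matrix. Draw $H$ from $\mathcal A$ with density proportional to
$$\det(H)^{(\ell-1)/2}\,e^{-\operatorname{tr}H/2}\,\mathbf 1[H\succ0].\tag{1}$$
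The entries of $H$ are bounded by $\operatorname{tr}H$, so this density is integrable and has all moments. Given $H$, let $Z\in\mathbb R^{n\times\ell}$ have independent $\mathcal N(0,H)$ columns. We call $Z$ the *Wishart noise of $\mathcal A$*.

**Lemma 1.** *Let $a$ be a unit vector with $\mathcal A+\mathbb R\,aa^\top=\mathcal A$. Then the density $p$ of $Z$ satisfies $p(Z+av^\top)\le e^{\|v\|}p(Z)$ for all $Z$ and all $v\in\mathbb R^\ell$.*

*Proof.* After an orthogonal change of basis, assume $a=e_1$. We have
$$p(Z)\propto\int_{H\in\mathcal A,\ H\succ0}\det(H)^{-1/2}\exp\Big(-\tfrac12\operatorname{tr}H-\tfrac12\operatorname{tr}(Z^\top H^{-1}Z)\Big)\,dH .$$
Write
$$H=\begin{pmatrix}H_{11}&h^\top\\ h&H'\end{pmatrix},\qquad Z=\begin{pmatrix}z\\ Z'\end{pmatrix},\qquad s=H_{11}-h^\top H'^{-1}h .$$
By hypothesis, we may integrate first over $H_{11}$, with $h$ and $H'\succ0$ fixed. Then $s$ ranges over $(0,\infty)$, $\det H=s\det H'$, and $\operatorname{tr}H-s$ is constant. Moreover,
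$$\operatorname{tr}(Z^\top H^{-1}Z)=\frac{d^2}{s}+\operatorname{tr}(Z'^\top H'^{-1}Z'),\qquad d=\|z-h^\top H'^{-1}Z'\| .$$
Since $\int_0^\infty s^{-1/2}e^{-s/2-d^2/(2s)}ds=\sqrt{2\pi}\,e^{-d}$, the inner integral is $e^{-d}$ times a factor that does not depend on $z$. Moving $z$ by $v^\top$ changes $d$ by at most $\|v\|$. Integrating over $(h,H')$ gives the claim. ∎

**Theorem 1.** *For every positive definite stencil, all $N,\ell\ge1$, and every $\epsilon>0$, Wishart-Stencil is $\epsilon$-private, and*
$$\operatorname{err}_i(M)=f_{ii}^2\,\frac{\ell(\ell+L)}{\epsilon^2}\qquad\text{for every } i .$$

*Proof.* There are three steps: we identify the noise, prove privacy, and compute the error.

First, let $\mathcal A$ consist of the symmetric matrices indexed by $1-b,\dots,N+2b$ with $H_{st}=0$ for $|s-t|>b$. Its positive definite members are exactly the products $H=\Phi\Phi^\top$, where $\Phi$ is lower triangular with positive diagonal and the same bandwidth. Let $\nu_t=\min(b,N+2b-t)$ be the number of free entries below the diagonal in column $t$.

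For $s\ge t$ we have $H_{st}=\Phi_{st}\Phi_{tt}+\sum_{k<t}\Phi_{sk}\Phi_{tk}$. If the entries are ordered column by column, the Jacobian is triangular, with determinant $\prod_t2\Phi_{tt}^{\nu_t+1}$. The density (1) thus becomes proportional to
$$e^{-\|\Phi\|^2/2}\prod_t\Phi_{tt}^{\ell+\nu_t}.$$
Hence the free entries of $\Phi$ are independent, those off the diagonal are standard normal, and $\Phi_{tt}^2\sim\chi^2_{\ell+\nu_t+1}$. The Wishart noise $Z$ is $\Phi$ times a standard Gaussian matrix. Its rows $1,\dots,N+b$ therefore have the joint law of the $z_t$ in Algorithm 1.

Second, define $A_{tj}=c_{t-j}$ for $1\le j\le N$, with $c_k=0$ outside $0\le k\le b$. Then $A^\top A=K$. Each column of $A$ has norm $\sqrt{w_0}$ and is supported on $b+1$ consecutive indices, so its outer product lies in $\mathcal A$. Applying Lemma 1 to one token at a time shows that $Ax+\sqrt{w_0}\,Z/\epsilon$ is $\epsilon$-private. Multiplying by $\operatorname{diag}(R_i)^{-1}A^\top$ gives $M(x)$.

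Third, $\mathbb E\|z_t\|^2=\ell\,((\ell+b+1)+b)=\ell(\ell+L)$. For $s\ne t$ we have $\mathbb E\langle z_s,z_t\rangle=0$, because each term that pairs a vector $g_k$ with itself contains an independent centered factor $\xi$. Since $\sum_kc_k^2=w_0$, the error is $w_0^2\,\ell(\ell+L)/(\epsilon R_i)^2$. ∎

**Remark 1.** The same noise gives a linear-time mechanism for any stencil. Take an even trigonometric polynomial $q\ge|\hat w|$ of degree $b$ and mean $q_0$, and build $A$ from a Fejér–Riesz factor of $q$. Release $Ax+\sqrt{q_0}\,Z/\epsilon$ and apply $F(A^\top A)^{-1}A^\top$, which requires one banded solve. By Cauchy–Schwarz and Parseval, $(Kv)_i^2\le\kappa\|Av\|^2$ for all $v\in\mathbb R^N$, so $(K(A^\top A)^{-1}K^\top)_{ii}\le\kappa$. The error at position $i$ is therefore at most $\kappa q_0\,\ell(\ell+2b+1)/(\epsilon R_i)^2$. Taking $b$ large brings $q_0$ arbitrarily close to $\kappa$.

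### 3.4 Arbitrary Stencils

Randomizing only the diagonal of $H$ removes the dependence on $b$. We do not claim a linear-time sampler for this version.

**Theorem 2.** *For every stencil, all $N\ge1$ and $\ell\ge2$, and all $\epsilon,\eta>0$, there is an $\epsilon$-private mechanism with*
$$\operatorname{err}_i(M)\le\frac{\kappa^2\ell(\ell+1)+2\kappa(1-\kappa)\ell+\eta}{\epsilon^2R_i^2}\qquad\text{for every } i .$$

*Proof.* Take $n\ge N+L$, and let $C$ be the $n\times n$ circulant matrix of $w$, whose upper left block is $K$. For $\zeta>0$, put $T=(C^\top C)^{1/2}+\zeta I$. This matrix is circulant and positive definite, with $\|T\|_{\rm op}\le1+\zeta$ and $C^\top C\preceq T^2$. Its diagonal entries equal
$$\tau=\zeta+\frac1n\sum_{k=1}^n|\hat w(2\pi k/n)| .$$
Let $P_0=T/((\ell-1)\tau)$ and $H_0=P_0^{-1}$. Let $Z$ be the Wishart noise of $\mathcal A=\{H_0+D: D\text{ diagonal}\}$.

Pad $x$ with zero rows. By Lemma 1, $x+Z/\epsilon$ is $\epsilon$-private. The mechanism multiplies it by $C$, keeps the first $N$ rows, and divides row $i$ by $R_i$. By cyclic symmetry,
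$$\operatorname{err}_i(M)\le\frac{\ell}{n\epsilon^2R_i^2}\,\mathbb E\operatorname{tr}(T^2H).\tag{2}$$

Write $H=H_0+D$ and $P=H^{-1}$. Condition on all diagonal entries except the $j$th. By (1), the Schur complement $s=1/P_{jj}$ has law $\chi^2_{\ell+1}$, and $D_{jj}-s$ is fixed. Now $\mathbb Es=\ell+1$ and $\mathbb Es^{-1}=1/(\ell-1)=(P_0)_{jj}$. Hence
$$\mathbb E\,(P_0-P)_{jj}=0,\qquad \mathbb E\,[D_{jj}(P_0-P)_{jj}]=\frac2{\ell-1}.\tag{3}$$
All expectations here and below exist by Hölder's inequality, since $D$ has all moments, $\mathbb Es^{-5/4}<\infty$, and $|P_{jk}|\le\operatorname{tr}P$.

The resolvent identity gives
$$P_0-P=P_0DP=P_0DP_0-P_0DPDP_0 .$$
Take traces, and use the first part of (3), then $DPD\succeq0$, then the second part of (3):
$$\mathbb E\operatorname{tr}(P_0^2D)=\mathbb E\operatorname{tr}(P_0^2DPD)\le\|P_0\|_{\rm op}\,\mathbb E\operatorname{tr}(P_0DPD)=\frac{2n\|P_0\|_{\rm op}}{\ell-1}.$$
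Adding $\operatorname{tr}(P_0^2H_0)=n/(\ell-1)$ and multiplying by $(\ell-1)^2\tau^2$ yields
$$\mathbb E\operatorname{tr}(T^2H)\le n\big[(\ell-1)\tau^2+2\tau(1+\zeta)\big].$$
Substitute this into (2). Since $\tau\to\kappa$ as $n\to\infty$ and $\zeta\to0$, the theorem follows. ∎

## 4 Optimal Error

In the proofs of this section we rescale so that $\epsilon=1$. We use integration by parts in the following form. If $e^{-\Psi}$ is a density with finite second moment and $\Psi$ is Lipschitz, then
$$\mathbb E\operatorname{div}u=\mathbb E\langle u,\nabla\Psi\rangle\tag{4}$$
for every $C^1$ field $u$ such that $u$ and $\operatorname{div}u$ grow at most quadratically.

### 4.1 Lower Bounds

We begin with the standard averaging reduction to additive noise (compare Bhaskara et al., 2012).

**Lemma 2.** *Let $F$ be any matrix, let $M$ be $1$-private with finite error, and let $\eta>0$. There is a $1$-private mechanism $Fx+Y$ with $\mathbb E\|Y\|^2\le\operatorname{err}(M)+\eta$, where $Y$ has a smooth positive density invariant under $Y\mapsto YO$ for all orthogonal $O$.*

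*Proof.* Let $\mu_x$ be the law of $M(x)-Fx$. For bounded continuous $g\ge0$, privacy gives
$$\int g(y)\,d\mu_x\le e^{d_2(v,0)}\int g(y+Fv)\,d\mu_{x+v}.$$
Average over $x$ in a cube whose side tends to infinity. The averaged laws have second moment at most $\operatorname{err}(M)$, so a subsequence converges weakly to a law $\mu$ with the same bound. Translating the cube by $v$ changes the average by $o(1)$ in total variation. The inequality therefore holds with $\mu$ on both sides, which says that adding noise from $\mu$ is $1$-private.

Finally, multiply the noise on the right by a uniformly random orthogonal matrix, and add a small independent Gaussian. Both operations preserve privacy. ∎

**Theorem 3.** *For every stencil, every $\epsilon$-private mechanism satisfies*
$$\operatorname{err}_i(M)\ge f_{ii}^2\,\frac{\ell(\ell+1)}{\epsilon^2},\qquad \frac{\operatorname{err}(M)}N\ge\Big(\kappa-\frac LN\Big)_+^2\,\frac{\ell(\ell+1)}{\epsilon^2}.$$

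*Proof.* We first recall the single-vector bound of Koufogiannis et al. (2015). For $F=(1)$, the noise of Lemma 2 has $\|\nabla\Psi\|\le1$. Applying (4) to $y$ and to $\|y\|y$ gives $\ell\le\mathbb E\|Y\|$ and $(\ell+1)\mathbb E\|Y\|\le\mathbb E\|Y\|^2$. The error is thus at least $\ell(\ell+1)$.

For the first claim, apply this bound to $x_i\mapsto M(x)_i/f_{ii}$, with the other rows of $x$ set to zero.

For the second, Lemma 2 lets us assume $M(x)=Fx+Y$. Choose an orthogonal $O$ with $OF\succeq0$, and apply the same argument to each row of $OM(x)$. Then
$$\mathbb E\|Y\|^2\ge\ell(\ell+1)\sum_i(OF)_{ii}^2\ge\ell(\ell+1)\,\|F\|_*^2/N .$$
Since $R_i\le1$, we have $\|F\|_*\ge\|K\|_*$. Let $u_k$ be the Fourier coefficients of $\hat w/|\hat w|$. They are real, with $|u_k|\le1$ and $\sum_kw_ku_k=\kappa$. The Toeplitz matrix $(u_{j-i})$ has operator norm at most $1$, so
$$\|K\|_*\ge\sum_k(N-|k|)_+\,w_ku_k\ge N\kappa-L.\qquad∎$$

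### 4.2 The Second-order Term

The bounds so far differ by a relative $O(1/\ell)$. We now determine this term for any fixed invertible $N\times N$ matrix $F$.

Let $X$ minimize $\operatorname{tr}(F^\top FX^{-1})$ over positive definite matrices with unit diagonal. The minimizer exists and is unique, since the domain is bounded and the objective is strictly convex and diverges at singular matrices. It is characterized by the condition that $\Lambda=X^{-1}F^\top FX^{-1}$ be diagonal. Denote the diagonal entries by $\lambda_j>0$. With $\circ$ the entrywise product, put
$$\alpha=\operatorname{tr}\Lambda,\qquad \beta=\operatorname{tr}\big[(X\circ X)^{-1}\big(X\circ (F^\top F)\big)\big].$$
For a positive definite stencil, $K\succ0$ and $F=\operatorname{diag}(f_{jj})K/w_0$. Hence $X=K/w_0$ and $\alpha=\sum_jf_{jj}^2$.

**Theorem 4.** *For every invertible $F$, as $\ell\to\infty$,*
$$\epsilon^2\,\mathrm{OPT}_\ell(F)=\alpha\ell^2+\beta\ell+o(\ell).$$
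*Moreover $\beta\ge\alpha$, with equality if and only if $F^\top F$ is diagonal.*

*Proof.* There are four steps. The first interprets $\beta$, the second gives an exact formula for the error, and the last two prove the lower and upper bounds.

*Step 1.* Let $a_1,\dots,a_N$ be the columns of $X^{1/2}$. They are linearly independent unit vectors. Put
$$Q=\sum_j\lambda_ja_ja_j^\top=X^{-1/2}F^\top FX^{-1/2}.$$
Let $\mathcal V$ be the span of the matrices $a_ja_j^\top$, whose Gram matrix is $X\circ X\succ0$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Choose an orthonormal basis $(V_k)$ of the symmetric matrices whose first $N$ elements span $\mathcal V$. Since $\operatorname{tr}(Qa_ia_i^\top a_ja_j^\top)=X_{ij}(F^\top F)_{ij}$, we have
$$\beta=\sum_{k\le N}\operatorname{tr}(QV_k^2).\tag{5}$$
Consequently,
$$\beta=\sum_j\lambda_j\sum_{k\le N}\|V_ka_j\|^2\ge\sum_j\lambda_j\sum_{k\le N}\langle V_k,a_ja_j^\top\rangle^2=\alpha .$$
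Equality holds exactly when each $a_j$ is an eigenvector of each $a_ia_i^\top$. This means $X=I$, or equivalently that $F^\top F$ is diagonal.

*Step 2.* Write additive noise as $Y=\sqrt\ell\,FX^{-1/2}W$, so that $\|Y\|^2=\ell\sum_j\lambda_j\|a_j^\top W\|^2$. Suppose $W$ has finite second moment and density $e^{-\Psi}$, with $\Psi$ locally Lipschitz.

Releasing $Fx+Y$ is equivalent to releasing $X^{1/2}x/\sqrt\ell+W$. It is therefore $1$-private exactly when, almost everywhere,
$$\delta_j:=\ell-\|a_j^\top\nabla\Psi\|^2\ge0\qquad\text{for all }j .$$
In that case (4) gives $\mathbb E\langle a_j^\top W,a_j^\top\nabla\Psi\rangle=\ell$. Put $\Delta=W-\nabla\Psi$ and expand $\|a_j^\top\Delta\|^2$. This gives
$$\mathbb E\|Y\|^2=\alpha\ell^2+\ell\,\mathcal E,\qquad \mathcal E=\sum_j\lambda_j\,\mathbb E\big[\|a_j^\top\Delta\|^2+\delta_j\big].\tag{6}$$
From now on $\ell\ge N$, $\Gamma=WW^\top/\ell$, and $G=\sqrt\ell\,(\Gamma-I)$.

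*Step 3.* Take noises as in Lemma 2, along a sequence $\ell\to\infty$ on which $\mathcal E$ has a finite limit. We must show that the limit is at least $\beta$. By (6), $\mathbb E\|\Delta\|^2$ and $\mathbb E\delta_j$ are bounded.

By rotation invariance, $\Psi$ is a smooth function of $\Gamma$ wherever $W$ has full rank. Hence $\Delta=BW/\sqrt\ell$ for a symmetric matrix $B=B(W)$, and
$$\|\Delta\|^2=\operatorname{tr}(B\Gamma B),\qquad \sum_j\lambda_j\|a_j^\top\Delta\|^2=\operatorname{tr}(QB\Gamma B).$$
Expanding the definition of $\delta_j$ gives
$$a_j^\top(2B\Gamma-G)a_j=\frac{\delta_j+\|a_j^\top\Delta\|^2}{\sqrt\ell}\longrightarrow0\quad\text{in }L^1.\tag{7}$$
Let $h=\sum_kh_kV_k$ be a smooth function of $G$, bounded and with bounded derivative. Applying (4) to the field $h(G)W$ and cancelling $\ell\,\mathbb E\operatorname{tr}h$ from both sides yields
$$\mathbb E\langle h(G),G-B\Gamma\rangle=\mathbb E\sum_k\langle\nabla h_k(G),V_k\Gamma+\Gamma V_k\rangle.\tag{8}$$

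To obtain tightness, take $h=G/\rho$ with $\rho=(1+\|G\|^2/\ell)^{1/2}$. Its derivative has operator norm at most $1/\rho$, and $\|\Gamma\|_{\rm op}\le2\rho$, so the right side of (8) is $O(1)$. Also $\|B\Gamma\|\le\sqrt{2\rho}\,\|\Delta\|$. The finite quantity $m=\mathbb E[\|G\|^2/\rho]$ thus satisfies
$$m\le O(1)+\sqrt{2m\,\mathbb E\|\Delta\|^2},$$
and so it is bounded. Since $\rho\le(1+\|G\|^2)^{1/2}$, the matrices $G$ are tight. It follows that $\rho\to1$ and $\Gamma\to I$ in probability, and that the matrices $B$ are tight.

Pass to a subsequence on which $(G,B)$ converges in law to $(\bar G,\bar B)$. By Fatou's lemma both limits are square integrable, and $\mathbb E\operatorname{tr}(Q\bar B^2)\le\lim\mathcal E$.

For compactly supported $h$, the integrands in (8) are bounded in $L^2$, so we may pass to the limit:
$$\mathbb E\langle h(\bar G),\bar G-\bar B\rangle=2\,\mathbb E\operatorname{div}h(\bar G).$$
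A cutoff and dominated convergence extend this to linear $h$. In coordinates with respect to $(V_k)$, this identity and (7) say that
$$\mathbb E[\bar G_i(\bar G_k-\bar B_k)]=2\cdot\mathbf 1_{i=k}\ \text{ for all }i,k,\qquad \bar B_k=\bar G_k/2\ \text{ for }k\le N .$$
Fix $k\le N$ and any $i$. The two relations give $\mathbb E\,\bar G_i\bar G_k=4\cdot\mathbf 1_{i=k}$. Exchanging $i$ and $k$ in the first relation then gives $\mathbb E\,\bar B_k\bar B_i=\mathbf 1_{i=k}$. By (5),
$$\mathbb E\operatorname{tr}(Q\bar B^2)=\beta+\mathbb E\operatorname{tr}\big(Q(\bar B-\Pi\bar B)^2\big)\ge\beta .$$

*Step 4.* For the upper bound we optimize over the covariance instead of sampling it. Up to a normalizing constant, let
$$\Psi(W)=\frac12\inf_{H\in I+\mathcal V,\ H\succ0}\big[\operatorname{tr}(W^\top H^{-1}W)+\ell\operatorname{tr}H\big].$$
The bracket is jointly convex, so $\Psi$ is convex and hence locally Lipschitz. Since $\|W\|_*\le\|H^{1/2}\|\,\|H^{-1/2}W\|$, we have $\Psi\ge\sqrt\ell\,\|W\|_*$, so $e^{-\Psi}$ has all moments.

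The bracket equals $\ell\,[\operatorname{tr}(\Gamma H^{-1})+\operatorname{tr}H]$. For $\Gamma\succ0$, it has positive definite Hessian in $H$ and diverges at the boundary and at infinity. Its minimizer $H=H(\Gamma)$ is therefore unique, smooth, and independent of $\ell$. We have $\nabla\Psi=H^{-1}W$, and stationarity reads
$$\Pi(H^{-1}\Gamma H^{-1}-I)=0.\tag{9}$$
This says that $\delta_j=0$ for all $j$. The mechanism is thus $1$-private, and
$$\mathcal E=\ell\;\mathbb E\operatorname{tr}\big(Q(I-H^{-1})\Gamma(I-H^{-1})\big).$$

Lebesgue measure on $W$ induces a multiple of $\det(\Gamma)^{(\ell-N-1)/2}d\Gamma$. Hence $\Gamma$ has density proportional to $\det(\Gamma)^{-(N+1)/2}e^{-\ell J(\Gamma)/2}$, where
$$J(\Gamma)=\phi(H^{-1/2}\Gamma H^{-1/2})+\phi(H),\qquad \phi(P)=\operatorname{tr}P-\log\det P-N\ge0 .$$
Since $\phi(P)\to0$ forces $P\to I$, the function $J$ is bounded away from zero outside any neighborhood of $I$. Differentiating (9) at $H(I)=I$ gives $H(I+U)=I+\frac12\Pi U+O(\|U\|^2)$. Therefore
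$$J(I+U)=\tfrac14\|\Pi U\|^2+\tfrac12\|U-\Pi U\|^2+O(\|U\|^3).$$

We now apply Laplace's method. The region outside a small neighborhood of $I$ contributes an exponentially small amount, because the integrals are finite at $\ell=N$. Inside it, substitute $U=G/\sqrt\ell$ and use dominated convergence. The limiting law of $G$ has density proportional to $\exp(-\frac18\|\Pi G\|^2-\frac14\|G-\Pi G\|^2)$, so its first $N$ coordinates are independent $\mathcal N(0,4)$. Taking the expectation under this law and using (5),
$$\mathcal E\longrightarrow\tfrac14\,\mathbb E\operatorname{tr}\big(Q(\Pi G)^2\big)=\beta.\qquad∎$$

**Remark 2.** For an invertible stencil matrix, $\beta>\alpha$ as soon as some window averages two tokens. In the positive definite case, the relative cost of protecting the context is therefore $(\beta/\alpha-1+o(1))/\ell$, with a strictly positive coefficient.

The theorem also separates the optimum from all factorizations $F=F_1F_2$ that add independent Laplace noise to the rows of $F_2x$. Such a mechanism has error $c\,\ell(\ell+1)/\epsilon^2$, where $c=\|F_1\|^2\max_j\|F_2e_j\|_1^2$ does not depend on $\ell$. Applying Theorem 4 in one large dimension shows that $\inf c>\alpha$ whenever $\beta>\alpha$. Even the best such factorization thus loses a constant factor as $\ell\to\infty$.

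## 5 Parameter Study

We evaluate the formulas at $\ell=300$, the dimension of the GloVe table used by Harel et al. (2025). Errors are per interior token, in units of $\ell(\ell+1)/\epsilon^2$. In these units, $d_\chi$-Stencil has error $4$ when calibrated by its privacy theorem. It has error $1$ if the guarantee is required only for interior tokens.

### 5.1 Impact of $\sigma$

Take $L=9$ and $w_k\propto e^{-k^2/(2\sigma^2)}$, with $\frac12\le\sigma\le1$. By Poisson summation, the untruncated series $\sum_ke^{-k^2/(2\sigma^2)}e^{\mathrm ik\theta}$ is at least $\sigma\sqrt{2\pi}\,e^{-\pi^2\sigma^2/2}>0.01$. Truncation changes it by less than $10^{-5}$, so these stencils are positive definite.

The table also includes the mechanism that adds Laplace noise first and averages afterwards. This is the $K$-norm mechanism of Hardt and Talwar (2010) for our problem, and its error is $\sum_kw_k^2$.

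| $\sigma$ | $d_\chi$-Stencil | Noise first | Theorem 1 | Theorem 2 | Lower bound |
|---|---|---|---|---|---|
| 0.5 | 4 (or 1) | 0.641 | 0.635 | 0.620 | 0.619 |
| 0.75 | 4 (or 1) | 0.379 | 0.290 | 0.285 | 0.283 |
| 1.0 | 4 (or 1) | 0.282 | 0.163 | 0.161 | 0.159 |

The necessary noise falls as $\sigma$ grows, whereas that of $d_\chi$-Stencil stays fixed. At $\sigma=1$, Algorithm 1 lowers the error by a factor of about $24$, or about $6$ against the more favorable calibration.

### 5.2 Impact of Window Parity

An even window is symmetric about a half-integer, so it is never positive definite, and $\kappa>w_0$. For $L=2$ with equal weights, $\kappa=2/\pi$. Theorems 2 and 3 place the optimal error on long texts between $0.405$ and $0.407$. Adding noise first gives $0.5$, while public neighbors would allow $0.25$. For even windows, therefore, protecting the context costs a constant factor, which tends to $(\kappa/w_0)^2$ in high dimension.

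## 6 Conclusion

We determined how much noise the context vectors of $d_\chi$-Stencil require under pure $d_\chi$-privacy. On long texts, the relative cost of protecting the context vanishes with the dimension exactly when the stencil is positive definite. In that case, a moving average with random coefficients nearly attains the optimum in linear time.

Our results concern squared error before un-embedding, and we have not measured downstream accuracy. The lower bounds apply to mechanisms that are private and accurate on the whole embedding space, so a mechanism tailored to one finite vocabulary may do better. Theorems 1–3 hold for every text length, whereas the remainder in Theorem 4 is for fixed $F$.
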